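# Uniform bounds for best-response dynamics in generic games of perfect information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite games of perfect information, with chance moves allowed, that are generic or, more generally, in which a mover is indifferent only when all players are. We prove that the time integral of the Nash gap along a continuous-time best-response dynamic is bounded by an explicit constant, independent of the initial state and of tie-breaking. The total time spent at distance more than $\epsilon$ from the Nash equilibria is $O(\log(1/\epsilon))$, uniformly over trajectories. If players misperceive the state by at most $\mu$, the long-run fraction of such times is $O(\log(1/\epsilon)/\log(1/\mu))$, and a three-player game attains this order. The constants depend on the game. We show that, when the number of players may grow, they cannot be made polynomial in its size.

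JEL classification: C73, D83.

Keywords: best-response dynamics, fictitious play, games of perfect information, Nash gap, rate of convergence.

## 1 Introduction

An adjustment process supports the use of Nash equilibrium to the extent that players who follow it spend little time out of equilibrium. Convergence cannot be expected in every game (Hart and Mas-Colell, 2003), so the question is asked class by class. For the best-response dynamic in two-player zero-sum games there is a strong answer. The *Nash gap*, which is the largest gain from a unilateral deviation, decays exponentially and uniformly in the initial state (Hofbauer, 1995; Harris, 1998).

This paper concerns general-sum games of perfect information. For generic games of this kind, Hendon et al. (1996) prove convergence of extensive-form versions of fictitious play under a condition of initial uncertainty. Cressman and Schlag (1998) treat interior replicator dynamics, and Cressman (2003, Theorem 8.2.9) treats discrete-time fictitious play. The closest work is Xu (2013, 2016), who shows that each continuous-time best-response trajectory converges to a component of Nash equilibria. Our numbered references are to the 2013 version.

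Xu's theorem deals with one trajectory at a time. As Xu points out, the convergence time has no bound, because a trajectory can rest at an equilibrium for an arbitrary period and then leave it. The theorem leaves open how often this can happen and how much disequilibrium can accumulate. We show that both are bounded.

**Main Result 1:** *Let a finite game of perfect information be generic, or more generally satisfy condition (TI) of Section 2. There are explicit constants $K$ and $A$ such that every best-response trajectory consists of at most $K$ phases, and in a phase that starts at time $s$ the Nash gap at time $t$ is at most $Ae^{-(t-s)}$.*

This implies Xu's theorem. Xu (2013) also asserts exponential decay along each trajectory, and remarks without proof that chance nodes can be allowed. The main new point is that the bound covers the whole trajectory, with constants common to all trajectories. It also allows payoff ties, and it applies to discrete-time fictitious play.

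Xu's second result concerns players who respond to a state within distance $\mu$ of the true one. It says that, for small enough $\mu$, the state is near equilibrium most of the time. We determine the rate.

**Main Result 2:** *In the same class of games, the long-run fraction of time that such a dynamic spends at distance more than $\epsilon$ from the Nash equilibria is $O(\log(1/\epsilon)/\log(1/\mu))$. For small $\mu\le\epsilon$, this order is attained in a generic three-player game.*

Our constant $K$ is exponential in the depth of the tree. One might hope for a polynomial bound, since the restricted improvement process of Kukushkin (2002) ends after quadratically many steps (Le Roux and Pauly, 2019). For best-response dynamics there is none.

**Main Result 3:** *There are generic many-player centipede games with $N$ nodes and payoff margin $e^{-O(\sqrt N)}$ in which, from a suitable initial state, every best-response trajectory has Nash gap at least $1/20$ for a total time of $2^{\Omega(\sqrt N)}$.*

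Anagnostides et al. (2026) prove, by a different construction, a doubly exponential lower bound for discrete-time fictitious play in many-player potential games in normal form.

The proof of Main Result 1 owes its starting point to Cressman and Schlag (1998) and to Xu's perpetually realized plays. These arguments separate the moves that keep being used from those that do not, and compare two surviving continuations at the node where they split. We replace this distinction at infinity by one on finite intervals. Each player has a clock at each node, which measures how much she has played towards it. On each of a bounded number of intervals, either some clock at the node grows by only a bounded factor, or play after the node has settled. The proof uses none of the earlier convergence theorems.

## 2 The Model

Let $\Gamma$ be a finite game of perfect information with $N\ge2$ nodes, root $n^0$, and payoffs in $[0,1]$. Each of the $k$ players moves at some node, so $k\le N$. Chance moves have positive probabilities. A *decision node* is a node of a player, and $D$ is the largest number of decision nodes on a play.

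As in Xu (2013), we identify pure strategies that differ only at nodes excluded by the player's own earlier moves. Let $B^i$ be the resulting strategy set of player $i$, and let $X=\prod_i\Delta(B^i)$, with the supremum norm.

A pure strategy of player $i$ *allows* a node $n$ if it makes all her moves on the path to $n$. For $x\in X$, let $y^i(n)$ be the probability under $x^i$ of allowing $n$. These are the realization weights of the sequence form (von Stengel, 1996). If $i$ moves at $n$, then $y^i(n)$ is the sum of $y^i(c)$ over the children $c$ of $n$. Otherwise $y^i(c)=y^i(n)$ for each child. Expected payoffs are

$$u^i(x)=\sum_{z\text{ leaf}}v^i(z)\,\pi(z)\prod_jy^j(z),\tag{2.1}$$

where $v^i(z)$ is the payoff at $z$ and $\pi(z)$ is the product of the chance probabilities on the path to $z$. Put

$$W^i(x)=\max_{b\in B^i}u^i(b,x^{-i}),\qquad G(x)=\max_i\big(W^i(x)-u^i(x)\big).$$

The Nash gap $G$ takes values in $[0,1]$ and vanishes exactly on the set $NE$ of Nash equilibria. We write $NE[\epsilon]$ for the closed $\epsilon$-neighborhood of $NE$.

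A *subtree at $n$* is a set $S$ of nodes obtained by starting from $n$, keeping all children of each retained chance node, and keeping at least one child of each retained decision node. It is *pure* if exactly one child is kept at each of its decision nodes. A pure subtree has an expected payoff vector $u(S)$, conditional on $n$. Our assumption on payoffs is the following.

**(TI)** *There is a number $\delta\in(0,1]$, called a margin, with the following property. If player $i$ moves at $n$, and $S,S'$ are pure subtrees at two different children of $n$, then either $|u^i(S)-u^i(S')|\ge\delta$ or $u(S)=u(S')$.*

Since the game is finite, this only requires that all players be indifferent whenever the mover is. It is a form of the transference of decisionmaker indifference of Marx and Swinkels (1997). It holds in every generic game (Appendix A.1), every two-player constant-sum game, and every game of common interest.

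## 3 Continuous-Time Best-Response Dynamics

A *dynamic* is a locally absolutely continuous path $(x_t)_{0\le t<T}$ in $X$, with $T\le\infty$, such that for almost every $t$ and every $i$,

$$\dot x^i_t=g^i_t-x^i_t,\qquad g^i_t\in\Delta(B^i),$$

and each pure strategy in the support of $g^i_t$ is a best response to some *perceived state* $\hat x\in X$. The perceived state may depend on the player, the time and the strategy. Its realization weights are written $\hat y$.

In a *best-response dynamic*, $\hat x=x_t$. Such a dynamic exists from each initial state, but need not be unique (Aubin and Cellina, 1984). More generally, a dynamic has *fading errors* if

$$|\hat y^j(n)-y^j_t(n)|\le e^{-t}\quad\text{for all }j\text{ and }n.$$

**Theorem 3.1.** *Let $\Gamma$ satisfy (TI) with margin $\delta$, and put*

$$K=2^{D+1}N,\qquad A=(8N/\delta)^{D+3}.$$

*For every dynamic with fading errors, and in particular for every best-response dynamic, $[0,T)$ can be partitioned into at most $K$ intervals $[s,s')$ on each of which*

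$$G(x_t)\le Ae^{-(t-s)}.$$

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, the following hold.*

1. *$\int_0^TG(x_t)\,dt\le K(1+\log A)$.*
2. *For $0<\epsilon\le1$, the set $\{t:G(x_t)>\epsilon\}$ has measure at most $K\log(A/\epsilon)$.*
3. *There is a constant $C$, depending only on $\Gamma$, such that for $0<\epsilon\le1/2$ the set $\{t:x_t\notin NE[\epsilon]\}$ has measure at most $C\log(1/\epsilon)$.*
4. *If $T=\infty$, then $G(x_t)=O(e^{-t})$ and $x_t$ converges to one connected component of $NE$.*

**Remark 1:** The constant implicit in part 4 depends on the trajectory, while those in parts 1–3 do not. The order $\log(1/\epsilon)$ is optimal already for one player with two moves, since the weight on a strategy cannot fall faster than $e^{-t}$.

**Remark 2:** Consider discrete-time fictitious play, $x(m+1)=(mx(m)+g(m))/(m+1)$, where $g(m)$ is any profile of best responses to $x(m)$. Put

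$$x_t=e^{-t}\big(mx(m)+(e^t-m)g(m)\big)\quad\text{for }m\le e^t\le m+1.$$

This is a dynamic with perceived state $x(m)$. It has fading errors because $x_t-x(m)=e^{-t}(e^t-m)(g(m)-x(m))$. Under (TI), the rounds therefore split into at most $K$ consecutive blocks, with $G(x(m))\le Am_0/m$ in a block that begins at round $m_0$.

### 3.1 Notations and preliminary results

A subtree $S$ at $n$ is *flat* if all pure subtrees at $n$ contained in $S$ have the same payoff vector, again denoted by $u(S)$. An *exit* of $S$ is a node outside $S$ whose parent is in $S$. That parent is a decision node. Let $E^j(S)$ be the set of exits whose parent belongs to player $j$.

**Lemma 3.3.** *Let $S$ be flat at $n$, and let $x$ satisfy $y^j(n)>0$ for all $j$. Then each player's expected payoff conditional on $n$ differs from her payoff in $u(S)$ by at most*

$$\sum_j\sum_{c\in E^j(S)}\frac{y^j(c)}{y^j(n)}.$$

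*Proof.* Given that $n$ is reached, the players' pure strategies are independent, and that of $j$ has law $x^j$ conditioned on allowing $n$. The sum bounds the probability that some player allows one of her own exits. If nobody does, the pure subtree generated at $n$ lies in $S$ and has payoff $u(S)$. Payoffs lie in $[0,1]$, so the bound follows. □

Fix a dynamic with fading errors. Define the *clocks*

$$Y^j_t(n)=e^ty^j_t(n),\qquad Z^j_t(n)=Y^j_t(n)+1.$$

If $\gamma^j_t(n)$ is the probability under $g^j_t$ of allowing $n$, then

$$\dot Y^j_t(n)=e^t\gamma^j_t(n).\tag{3.1}$$

Thus the clocks are continuous and nondecreasing.

Let $h(n)$ be the largest number of decision nodes on a path from $n$ to a leaf, counting $n$ itself if it is one. Let $L(n)$ be the number of leaves of the subgame at $n$. Put

$$\eta=\frac{\delta}{4N},\qquad\Lambda_n=(2/\eta)^{h(n)+1}.$$

Let $J=[s,s')$. We say that $n$ is *stalled on $J$ by player $j$* if $Z^j_t(n)\le\Lambda_nZ^j_s(n)$ for all $t\in J$, and *stalled* if this holds for some $j$. We say that $n$ is *settled on $J$* if there is a flat subtree $S$ at $n$ such that, for all $t\in J$, all $j$ and all $c\in E^j(S)$,

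- (a) $\eta Y^j_t(n)\ge1$;
- (b) $Z^j_t(c)\le\eta Y^j_t(n)$;
- (c) $Z^j_t(c)\le\Lambda_nZ^j_s(c)$.

Condition (a) is required also of players without exits. Since the clocks are nondecreasing, both properties pass to subintervals.

The next lemma says that the clock of an inferior settled continuation can at most double.

**Lemma 3.4.** *Let player $i$ move at $n$. Suppose that two children $a,a'$ of $n$ are settled on $J=[s,s')$, with subtrees $S,S'$, and that $u^i(S)<u^i(S')$. Then $Z^i_t(a)\le2Z^i_s(a)$ for all $t\in J$.*

*Proof.* By (TI), $u^i(S')-u^i(S)\ge\delta$. Take a time $t\in J$ at which the defining conditions of the dynamic hold. Let $b$ be a strategy in the support of $g^i_t$ that allows $a$, and let $\hat x$ be its perceived state.

For $j\ne i$, the clocks at $n$, $a$ and $a'$ coincide. By (a),

$$e^t\hat y^j(n)\ge Y^j_t(n)-1\ge(1-\eta)Y^j_t(n)>0.$$

By (b), each exit $c$ of $j$ from $S$ or $S'$ satisfies $e^t\hat y^j(c)\le Z^j_t(c)\le\eta Y^j_t(n)$. For either subtree, the players other than $i$ therefore contribute at most $N\eta/(1-\eta)<\delta/3$ to the sum in Lemma 3.3 under $\hat x$.

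Suppose that $b$ allows no node of $E^i(S)$. Its payoff against $\hat x$, conditional on $n$, is then at most $u^i(S)+\delta/3$. By changing $b$ in the subgame at $n$ so as to move to $a'$ and stay in $S'$, player $i$ gets at least $u^i(S')-\delta/3$. Since $n$ has positive probability under $(b,\hat x^{-i})$, this contradicts the optimality of $b$.

Hence $\gamma^i_t(a)\le\sum_{c\in E^i(S)}\gamma^i_t(c)$ for almost all $t\in J$. Integrating (3.1) and using (b), we obtain

$$Y^i_t(a)-Y^i_s(a)\le\sum_{c\in E^i(S)}Y^i_t(c)\le N\eta\,Y^i_t(a)\le\tfrac12Y^i_t(a).$$

So $Y^i_t(a)\le2Y^i_s(a)$, and the same inequality holds for $Z$. □

### 3.2 Proof of Theorem 3.1

**Lemma 3.5.** *For every node $n$, the interval $[0,T)$ can be partitioned into at most $2^{h(n)+1}L(n)$ intervals $[s,s')$ on each of which $n$ is stalled or settled.*

*Proof.* We argue from the leaves to the root, discarding empty intervals.

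*Leaves.* Let $s^*$ be the first time at which $Y^j(n)\ge1/\eta$ for all $j$, with $s^*=T$ if there is no such time. On $[s^*,T)$ the leaf is settled with $S=\{n\}$. By monotonicity, some one player $j$ has $Y^j(n)<1/\eta$ throughout $[0,s^*)$. There $1\le Z^j(n)\le2/\eta=\Lambda_n$, so $n$ is stalled.

For any other node $n$, take the common refinement of the partitions of its children. Its size is at most the sum of their sizes. Let $J=[s,s')$ be one of its intervals. It suffices to treat $J$ without cutting it at a chance node, and with at most one cut at a decision node.

*Chance nodes.* The clocks at $n$ equal those at its children. If a child is stalled on $J$, so is $n$. Otherwise all children are settled. Their subtrees together with $n$ form a flat subtree satisfying (a)–(c).

*Decision nodes.* Let player $i$ move at $n$. If a child is stalled on $J$ by some $j\ne i$, so is $n$. Assume therefore that each child $a$ is stalled by $i$ or is settled, with a subtree $S_a$. Among the settled children, let $R$ be the set of those that maximize $u^i(S_a)$.

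Put $\Lambda'=\eta\Lambda_n/2$. Then $\Lambda'\ge2$, and $\Lambda'\ge\Lambda_c$ for every child $c$. By Lemma 3.4 or the definition of stalling, each child $c\notin R$ satisfies

$$Z^i_t(c)\le\Lambda'Z^i_s(c)\le\Lambda'Z^i_s(n)\quad\text{for }t\in J.\tag{3.2}$$

If $R$ is empty, summing (3.2) gives $Z^i_t(n)\le N\Lambda'Z^i_s(n)\le\Lambda_nZ^i_s(n)$. Thus $n$ is stalled on $J$.

If $R$ is not empty, then $S=\{n\}\cup\bigcup_{a\in R}S_a$ is flat by (TI). Cut $J$ at the first time $s^*$ with $Z^i_{s^*}(n)\ge\Lambda_nZ^i_s(n)$, taking $s^*=s'$ if there is none. On $[s,s^*)$ the node is stalled by $i$.

On $[s^*,s')$ it is settled with $S$. Indeed, $Y^j(n)\ge Y^j(a)$ for all $j$ and all $a\in R$. This gives (a), and it shows that the exits of each $S_a$ retain (b) and (c). The other exits of $S$ are the children $c\notin R$. For these, (c) follows from (3.2). So does (b), because

$$\eta Y^i_t(n)\ge\tfrac\eta2Z^i_t(n)\ge\Lambda'Z^i_s(n)\ge Z^i_t(c)\quad\text{for }t\in[s^*,s').\qquad\square$$

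*Proof of Theorem 3.1.* Apply Lemma 3.5 to the root. This gives at most $K$ intervals. Fix one of them, $J=[s,s')$, and put

$$\Lambda=\Lambda_{n^0}=(8N/\delta)^{D+1},\qquad\epsilon_t=2N\Lambda e^{-(t-s)}.$$

Since $18N^2\Lambda\le A$, it is enough to prove that $G(x_t)\le9N\epsilon_t$ on $J$.

This is trivial when $\epsilon_t>1/2$. At the root, $Y^j_t(n^0)=e^t$ for all $j$. If the root is stalled on $J$, then $e^t\le\Lambda(e^s+1)\le2\Lambda e^s$, so $\epsilon_t\ge N$. We may thus assume that the root is settled on $J$, with a subtree $S$, and that $\epsilon_t\le1/2$. In particular $t-s>1$. By (c),

$$\sum_j\sum_{c\in E^j(S)}\big(y^j_r(c)+e^{-r}\big)\le N\Lambda(e^s+1)e^{-r}\le\epsilon_r\quad\text{for }r\in J.\tag{3.3}$$

Fix a player $i$, and let $\lambda=2\epsilon_t\le1$. Suppose that, for almost every $r\in[t-\lambda,t]$, every strategy in the support of $g^i_r$ allows a node of $E^i(S)$. Then (3.1) gives

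$$\sum_{c\in E^i(S)}y^i_t(c)\ge1-e^{-\lambda}>\lambda/2=\epsilon_t,$$

contrary to (3.3). So at some $r\in[t-\lambda,t]$, a strategy that allows no such node is a best response to a perceived state $\hat x$. Lemma 3.3 and (3.3) yield $W^i(\hat x)\le u^i(S)+\epsilon_r$.

By (2.1), $|W^i(x_r)-W^i(\hat x)|\le Nke^{-r}\le\epsilon_r$. Between $r$ and $t$ each mixed strategy moves by at most $\lambda$ in total variation, so $W^i(x_t)\le W^i(x_r)+k\lambda$. Since $\epsilon_r\le3\epsilon_t$, we get

$$W^i(x_t)\le u^i(S)+(6+2N)\epsilon_t.$$

Lemma 3.3 and (3.3) also give $u^i(x_t)\ge u^i(S)-\epsilon_t$. Hence $G(x_t)\le(7+2N)\epsilon_t\le9N\epsilon_t$. □

*Proof of Corollary 3.2.* Parts 1 and 2 follow by using $G(x_t)\le\min\{1,Ae^{-(t-s)}\}$ on each interval.

For part 3 we use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). It states that if $f_1,f_2$ are continuous semi-algebraic functions on a compact semi-algebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^q\le c|f_1|$ for some $q,c\ge1$. Take $f_1=G$ and $f_2=\operatorname{dist}(\cdot,NE)$ on $X$. Then $x\notin NE[\epsilon]$ implies $G(x)>\epsilon^q/c$, and part 2 applies.

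If $T=\infty$, the last interval is unbounded, so $G(x_t)=O(e^{-t})$. The limit set of a continuous path in a compact set is connected. Here it lies in $NE$, and hence in one component. □

## 4 Approximate Best-Response Dynamics

Following Xu (2013, Definition 4.1), we call a dynamic on $[0,\infty)$ a *$\mu$-dynamic* if its perceived states satisfy $\|\hat x-x_t\|\le\mu$. Let $M=\max_i|B^i|$, and let $C$ be the constant of Corollary 3.2.

**Theorem 4.1.** *Let $\Gamma$ satisfy (TI), and let $0<\mu<1/M$ and $0<\epsilon\le1/2$. In every time interval of length $\log(1/(M\mu))$, every $\mu$-dynamic spends time at most $C\log(1/\epsilon)$ outside $NE[\epsilon]$. In particular,*

$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb 1_{\{x_t\notin NE[\epsilon]\}}\,dt\le\frac{C\log(1/\epsilon)}{\log(1/(M\mu))}.$$

*Proof.* Move the origin of time to the start of the interval. Within the interval, $|\hat y^j(n)-y^j_t(n)|\le M\mu\le e^{-t}$. Thus Corollary 3.2 applies. □

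The dependence on $\epsilon$ and $\mu$ cannot be improved, even if all true and perceived states are required to be interior.

**Theorem 4.2.** *There is a generic three-player game with five leaves and no chance nodes that has the following property. For each $0<\mu\le0.01$ there is a $\mu$-dynamic, with interior true and perceived states, such that for all $\epsilon\in[\mu,1/2)$,*

$$\liminf_{T\to\infty}\frac1T\int_0^T\mathbb 1_{\{x_t\notin NE[\epsilon]\}}\,dt\ge\frac{\log(1/(2\epsilon))}{4+\log(1/\mu)}.$$

*Proof.* Players $1,2,3,1$ move in this order, each time choosing to stop or to pass. Stopping at the $l$-th node leads to $z_l$, and passing at the last node leads to $z_5$. Start from the following payoffs.

| | $z_1$ | $z_2$ | $z_3$ | $z_4$ | $z_5$ |
|---|---|---|---|---|---|
| Player 1 | 2/3 | 1 | 1/3 | 1/3 | 0 |
| Player 2 | 0 | 3/4 | 0 | 1 | 1 |
| Player 3 | 0 | 0 | 1/2 | 1 | 0 |

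Let $p$ be the probability of passing at the root. Let $q$ and $r$ be the stopping probabilities of players 2 and 3, and let $\varphi$ be the conditional probability of passing at the last node. Perturb the payoffs within $[0,1]$ so that each player's five payoffs are distinct. If the perturbation is small, best responses to interior states obey these rules.

- Player 1 never passes at the last node. At the root she passes if $q\ge0.51$ and stops if $q\le0.49$.
- Player 2 stops if $r\ge0.26$ and passes if $r\le0.24$.
- Player 3 stops if $\varphi\ge3/4$ and passes if $\varphi\le1/4$.

Players 1 and 2 will always perceive the true state, so $\varphi$ never increases. Begin a cycle at time $0$, at an interior state with $p,q,r\le\mu$ and $\varphi\le1/4$.

Let player 3 stop until the first time $t^*$ at which $q=0.49$. Until then player 1 stops at the root, so $p\le\mu$. The state obtained by replacing $\varphi$ with $3/4$ is therefore within $\mu$ of the true one, and it justifies player 3's choice.

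We have $r\ge0.26$ by time $0.31$, and $q$ then needs at most $0.68$ more to reach $0.49$. Hence $t^*<1$. Moreover, $q\le0.01$ until $r$ reaches $0.24$, and afterwards $1-q$ decays at no greater rate than $1-r$. So $1-r(t^*)\le0.76\cdot0.51/0.99<0.4$.

After $t^*$, let player 3 perceive the true state, so that she passes. Then $r\ge0.26$ until $t^*+0.8$, and so $q\ge0.51$ on $[t^*+0.05,t^*+0.8]$. It follows that $p(t^*+0.8)\ge1-e^{-0.75}>1/2$.

Next, $r\le0.24$ from $t^*+1.5$ on, and $q\le0.49$ from $t^*+2.5$ on. At time $t^*+3+\log(1/\mu)$ we thus have $p,q,r\le\mu$ again, and we begin a new cycle.

Each cycle lasts at most $4+\log(1/\mu)$. In each cycle $p$ falls from above $1/2$ to at most $\mu$. Since $\dot p\ge-p$, it spends time at least $\log(1/(2\epsilon))$ in $(\epsilon,1/2]$.

Finally, every Nash equilibrium has $p\in\{0,1\}$. Otherwise, at the last reached node where play is mixed, the mover would be mixing between two leaves with different payoffs. Thus $p\in(\epsilon,1/2]$ implies $x\notin NE[\epsilon]$. □

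**Comment:** Theorem 4.3 of Xu (2013) provides some $\mu(\epsilon)>0$ for which the fraction of time outside $NE[\epsilon]$ is at most $\epsilon$. By Theorem 4.1 one can take $\log(1/\mu(\epsilon))=O(\epsilon^{-1}\log(1/\epsilon))$. In the game of Theorem 4.2 this order is necessary.

## 5 Dependence on the Size of the Game

**Theorem 5.1.** *For each integer $m\ge1$ there is a generic centipede game without chance nodes, with $\Theta(m^2)$ nodes and players and with margin $e^{-12m-7}/8$, that has the following property. From some interior initial state, every best-response dynamic on $[0,\infty)$ satisfies $G(x_t)\ge1/20$ on a set of times of measure at least $2^{m-1}$. No player in this game has more than two nodes.*

Consequently, the bounds in parts 1 and 2 of Corollary 3.2 cannot be replaced by polynomials in $N$, $\log(1/\delta)$ and $\log(1/\epsilon)$.

The proof is in the Appendix. While a player stops at her first node, her conditional behavior at her second node stays constant, so it can store one bit. We use such bits to build a timer, by the familiar device of a counter that runs a smaller counter twice. A timer's activity is mostly off the path of play, so we then stack timers in such a way that each doubles the number of changes seen above it.

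## 6 Further Comments

1. Condition (TI) cannot simply be dropped. Let player 1 choose between a payoff of $1/2$ and handing the move to player 2, who is indifferent between giving her $0$ and giving her $1$. Player 2 may alternate between these moves, holding each for a long period. Player 1 then lags behind every change, and the Nash gap does not tend to zero.

2. Xu (2013, Section 6, item 3) conjectures that the state is also near equilibrium most of the time under a trembling dynamic. This is a path with $\dot x=g+\xi-x$, where $g$ is a profile of best responses to $x$ and $\|\xi\|\le\mu$. Let $\tilde x$ solve $\dot{\tilde x}=g-\tilde x$ with $\tilde x_0=x_0$. Then $\|x_t-\tilde x_t\|\le\mu$, so $\tilde x$ is a $\mu$-dynamic. Hence Theorem 4.1 holds for $x$ with $NE[\epsilon+\mu]$ in place of $NE[\epsilon]$, which proves the conjecture with a rate.

3. On centipede games our upper bound contains the factor $2^{O(N)}$, while the lower bound is $2^{\Omega(\sqrt N)}$. We do not know the correct exponent. Nor do we know whether a polynomial bound holds for a fixed number of players.

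## A Appendix

### A.1 Generic assumption

Cressman (2003) and Xu (2013) call a game generic if pure profiles with different outcomes give each player different payoffs. Let $n,i,S,S'$ be as in (TI). Take two pure profiles that allow $n$, agree outside the subgame at $n$, and continue from $n$ into $S$ and $S'$ respectively. Their outcomes differ, and their payoffs to $i$ differ by a positive multiple of $u^i(S)-u^i(S')$. In a generic game this difference is therefore nonzero, and (TI) follows by finiteness.

### A.2 Notations and preliminary results for Theorem 5.1

Put $w=12m+7$ and $\zeta=e^{-w}$. At each decision node of a centipede game, the mover either *stops*, which leads to that node's leaf, or *passes*. We list nodes from the root downwards. A player receives $0$ at all leaves above her first node.

The initial state will be interior. Since $\dot x\ge-x$, all later states are interior too, so best responses are determined by conditional payoffs.

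**Switches.** A *switch* is a player with one node who *watches* a set $E$ of later leaves with a *threshold* $\theta$. She receives $1-\theta$ if she stops, $0$ on $E$, and $1$ at the other later leaves. Her *signal* is the probability of $E$ given that she passes. Her stopping probability $p$ satisfies $\dot p=1-p$ when the signal exceeds $\theta$, and $\dot p=-p$ when it is below $\theta$.

**Detectors.** A *detector* consists of three consecutive switches $P_2,P_1,Q$, with stopping probabilities $p_2,p_1,q$. Its input is *high* or *low* when the signal of $Q$ is above or below the threshold of $Q$.

The switch $P_1$ watches the leaf of $Q$, and $P_2$ watches all leaves that follow a pass by $Q$. Their signals are $q$ and $(1-p_1)(1-q)$, and both have threshold $1-\zeta$. The *output* is

$$o=1-(1-p_1)(1-p_2),$$

the conditional probability of a stop at $P_1$ or $P_2$. The detector is

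- *up* if $q>1-\zeta$, $p_1>0.9$ and $p_2<0.1$;
- *down* if $(1-p_1)(1-q)>1-\zeta$ and $p_2>0.9$.

In both states $o>0.9$. A high input preserves the state up, and a low input preserves the state down.

An output has a *single pulse beginning at $a$* if it is below $1/2$ on an interval $(a,b)$ with $|b-a-w|\le2$, and above $1/2$ at all times under consideration outside $[a,b]$.

The proofs below run forward in time. So if a hypothesis on an input holds only up to some time, the conclusions hold up to that time.

**Lemma A.1.** *Suppose that a detector is up at time $r$ and its input is low afterwards. Then its output after $r$ has a single pulse, beginning in $(r,r+1)$, and it is down from $r+w+4$ on.*

*The same holds with up and down, and low and high, interchanged. In that case, throughout $[r+1,r+2]$, the switch $P_2$ can gain at least $1/10$, conditional on her node, by passing for sure.*

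*Proof.* Write $\tau=t-r$. In the first case $q=q(r)e^{-\tau}$, which falls through $1-\zeta$ at some $\tau_1\in(0,2\zeta)$. From then on $p_1$ decays. The signal of $P_2$ is at most $\zeta$ until $\tau_1$ and increases strictly afterwards. At $\tau=w-1$ we have $q>\zeta$, and at $\tau=w+1$ we have $p_1+q<\zeta$. Thus this signal rises through $1-\zeta$ at some $\tau_2\in(w-1,w+1)$.

In the second case $1-q=(1-q(r))e^{-\tau}$, so $q$ rises through $1-\zeta$ at some $\tau_2\in(w-1,w)$. Until then $p_1<\zeta$ decays, and the signal of $P_2$ has derivative $(2p_1-1)(1-q)<0$. That signal is always at most $e^{-\tau}$. So it falls through $1-\zeta$ at some $\tau_1\in(0,2\zeta)$ and stays below.

In either case one of $p_1,p_2$, call it $p$, exceeds $0.9$ until $\tau_1$ and decays afterwards. The other, $p'$, is below $0.1$ and decays until $\tau_2$, and rises afterwards.

Hence $o>0.9$ until $\tau_1$, and $o$ decreases strictly on $(\tau_1,\tau_2)$. At $\tau=1$ we have $o\le p+p'<1/2$. After $\tau_2$,

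$$\dot o=(1-p')(1-2p)>0.$$

Also $p'>1/2$ at $\tau_2+1$, and $p'>0.9$ at $\tau_2+3$. This proves the claims about the pulse and the final state.

In the second case, stopping gives $P_2$ the payoff $\zeta$, while passing gives at least $q\ge1-e^{-\tau}$. Her gain is at least $0.9e^{-\tau}(1-e^{-\tau}-\zeta)$, which exceeds $1/10$ for $\tau\in[1,2]$. □

**Timers.** A *timer* is a block of nodes placed directly above a detector. Its *input* $\sigma$ is the output of that detector. The input is high if $\sigma>1/2$ and low if $\sigma<1/2$. For a timer of order $\ell$, let $\xi_\ell$ be the stopping probability at its top node.

A timer of order $0$ is a switch with signal $1-\sigma$ and threshold $1/2$. A timer of order $\ell\ge1$ consists, from top to bottom, of

$$\text{a gate node},\quad\text{an inner timer of order }\ell-1,\quad\text{its own detector},\quad\text{a memory node}.$$

The gate and the memory node belong to one new player. Let $\alpha$ be her conditional probability of stopping at the memory node. The switch $Q$ of the timer's own detector watches the leaf of the memory node with threshold $1/2$, so its signal is $\alpha$.

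The new player's payoffs are one half of the following numbers:

- $1-\zeta$ at the leaf of the gate;
- $0$ at the top leaf of the inner timer;
- $1$ at all other leaves of the timer;
- below the timer, $1-\zeta/2$ at the two leaves counted by $\sigma$, and $1+\zeta/2$ at the rest.

At the memory node she prefers to stop when the input is high, and to pass when it is low. Before halving, the best payoff from passing the gate lies between $1-\xi_{\ell-1}$ and $(1-\xi_{\ell-1})(1+\zeta/2)$. It equals the former when $\sigma\ge1/2$.

Call the gate *open* if all her best responses pass there, and *closed* if all stop there. We obtain two rules.

- **(R1)** The gate is open if $\xi_{\ell-1}<\zeta$. It is closed if $\xi_{\ell-1}\ge2\zeta$, or if $\xi_{\ell-1}>\zeta$ and $\sigma\ge1/2$.
- **(R2)** The probability $\alpha$ is nondecreasing under a high input, nonincreasing under a low input, and constant while the gate is closed. While the gate is open and the input stays high or stays low, $\alpha$ moves strictly, and it is on the corresponding side of $1/2$ within less than one unit of time.

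The last claim holds because, after time $\tau$, the strategy being played has weight at least $1-e^{-\tau}$.

A timer of order $0$ is *idle* if $\xi_0\le\zeta$. A timer of order $\ell\ge1$ is *idle* if $\xi_\ell\le\zeta$, the inner timer is idle, its own detector is up, and $\alpha>1/2$. By induction, an idle timer with a high input stays idle, and $\xi_\ell$ decreases strictly.

**Lemma A.2.** *Let $\ell\le4m$, so that $w\ge3\ell+7$. Suppose that a timer of order $\ell$ is idle at time $a$, and that from then on its input has a single pulse $(a,b)$. Then $\xi_\ell\ge2\zeta$ on $[a+3\ell+1,a+w+2]$, and there is a first later time $d$ with $\xi_\ell=\zeta$. The timer is idle at $d$, and*

$$2^\ell(w+4)\le d-a\le(5\cdot2^\ell-2)w.$$

*Proof.* For $\ell=0$, we have $\xi_0>1/2$ on $[a+1,b]$, and $\xi_0$ decays after $b$. It is at least $e^{-4}/2\ge2\zeta$ on $[b,b+4]$, which contains $a+w+2$. It reaches $\zeta$ at some $d\in(b+w-1,b+w)$. Thus $w+4\le d-a\le3w$.

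Now let $\ell\ge1$, and assume the lemma for $\ell-1$.

*First run of the inner timer.* After $a$, the gate stays open at least until the inner timer receives a pulse, which cannot happen before $\alpha$ has crossed $1/2$. By (R2), $\alpha$ falls through $1/2$ at some $r_1\in(a,a+1)$, and it stays below $1/2$ at least until $b$.

For as long as $\alpha$ stays below $1/2$, Lemma A.1 gives the inner timer a single pulse, beginning at some $a_1\in(r_1,a+2)$. Apply the induction hypothesis, and call the resulting time $d_1$. Then $\xi_{\ell-1}\ge2\zeta$ on $[a+3\ell,b]$, and $\xi_{\ell-1}>\zeta$ on $[b,d_1)$. By (R1), the gate is closed on $[a+3\ell,d_1)$.

In particular, $\alpha$ is constant after $b$ and cannot return to $1/2$ by time $d_1$. So the description above is valid up to $d_1$. At that time the inner timer is idle. The detector is down, since $d_1>r_1+w+4$.

*Second run.* After $d_1$ the input is high, and the gate is open until the inner timer receives another pulse. So $\alpha$ rises through $1/2$ at some $r_2\in(d_1,d_1+1)$ and stays above it.

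By Lemma A.1, the inner timer receives a single further pulse, beginning at some $a_2\in(r_2,d_1+2)$. Let $d_2$ be the time given by the induction hypothesis. The gate is closed on $[d_1+3\ell,d_2)$ and open after $d_2$. From $d_2$ on, the inner timer is idle, the detector is up, and $\alpha>1/2$.

*The top node.* On $[a+3\ell+1,d_1]$ we have $\xi_\ell>1/2$, and $d_1>a+w+2$. On $[d_1,d_1+3\ell]$ we have $\xi_\ell\ge e^{-3\ell}/2\ge2\zeta$. Then $\xi_\ell$ increases until $d_2$. Afterwards it decays, and it reaches $\zeta$ at some $d\in(d_2,d_2+w)$. The timer is idle at $d$.

Finally, $d-a$ exceeds $(d_1-a_1)+(d_2-a_2)$ by an amount between $0$ and $w+4\le2w$. The two bounds follow. □

### A.3 Proof of Theorem 5.1

**Step 1** [a unit doubles a pulse]. For $1\le j\le m$, the *unit* $U_j$ consists, from top to bottom, of a detector, a switch $F$, and a timer of order $\ell=4j$. The switch $F$ has stopping probability $f$, and watches the top leaf of the timer with threshold $\zeta$. The switch $Q$ of the detector watches the leaf of $F$ with threshold $1-\zeta$.

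The unit is *idle* if its timer is idle, $f<1/2$, and its detector is down. It stays idle while the input of its timer is high.

Suppose that an idle unit receives a single pulse beginning at $a$, and let $d$ be as in Lemma A.2. Then $F$ stops on $[a+3\ell+1,d)$ and passes after $d$. Since $1-f\ge e^{-(t-a)}/2$, we have $f<1-\zeta$ until $a+w-1$, which is later than $a+3\ell+1$.

Hence $f$ crosses $1-\zeta$ exactly twice: upwards before $a+2w$, and downwards in $(d,d+1)$. These crossings are more than $w+4$ apart. By Lemma A.1, the detector goes up and then down, and it emits two pulses. They begin in $(a,a+2w+1)$ and in $(d,d+2)$. The unit is idle again by $d+w+5$. Lemma A.2 gives

$$d\ge a+16^jw,\qquad d+w+5\le a+5\cdot16^jw.\tag{A.1}$$

**Step 2** [stacking the units]. Arrange $U_1,\dots,U_m$ from the root downwards. Below them put a last detector, whose switch $Q$ watches the final leaf with threshold $1/2$. Its input is always high.

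Choose an interior initial state in which all units are idle and the last detector is down. By Lemma A.1, $U_m$ receives a single pulse.

We claim the following. If $U_1,\dots,U_j$ are idle and $U_j$ receives a single pulse beginning at $a$, then the detector of $U_1$ goes from down to up $2^{j-1}$ times, and all these units are idle by $a+8\cdot16^jw$.

For $j=1$ this is Step 1. For $j>1$, (A.1) shows that the two pulses emitted by $U_j$ begin at least $16^jw-2w-1\ge8\cdot16^{j-1}w$ apart. So the induction hypothesis applies to each in turn. All the units are idle by

$$a+5\cdot16^jw+8\cdot16^{j-1}w\le a+8\cdot16^jw,$$

which proves the claim.

The root of the game is the switch $P_2$ at the top of $U_1$. By the last assertion of Lemma A.1, every best-response dynamic from the chosen state has $G\ge1/10$ on $2^{m-1}$ disjoint intervals of length one.

**Step 3** [size and genericity]. A timer of order $\ell$ has $5\ell+1$ decision nodes, so the game has $\Theta(m^2)$ nodes. At each node, the mover's payoff from stopping differs by at least $\zeta/4$ from her payoff at every later leaf. Hence there are generic games arbitrarily close to this one, with payoffs in $[0,1]$ and margin $\zeta/8$.

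Suppose that the theorem failed, for the same initial state, along a sequence of such games converging to the one constructed. Choose a violating trajectory in each. These trajectories are uniformly Lipschitz, so a subsequence converges uniformly on bounded intervals. The mixed best-response correspondence has convex values, and its graph is closed jointly in the state and the payoffs. The limit is therefore a best-response dynamic of the constructed game (Aubin and Cellina, 1984).

By Step 2, the limit has $G\ge1/10$ on a bounded set of measure $2^{m-1}$. Far enough along the subsequence, the Nash gap is at least $1/20$ on that set, which is a contradiction. □
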